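\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A Blockwise Descent Safeguard Rules Out Worst-Case Acceleration\\ on Multi-Convex Problems with Four Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inertial alternating minimization methods, including the triple-inertial method TIAM of Yan, Xu, Wang and Peng, protect themselves by rejecting any block update that fails to lower the objective. Their rates are then derived from the Kurdyka--{\L}ojasiewicz (KL) inequality and show no gain from inertia. We prove that no such gain is possible on smooth multi-convex problems with at least four blocks. For every $m\ge4$ and every sufficiently large $\kappa$, we construct a function of $m$ scalar blocks with Polyak--{\L}ojasiewicz (PL) condition number $\kappa$ and a starting point from which \emph{every} sequence of non-increasing single-block updates needs $\Omega(m\kappa\log(1/\varepsilon))$ updates to reach relative error $\varepsilon\le1/4$. This order is tight. The bound uses no oracle model, so it also applies to a method that knows the function completely. The same construction shows that the classical sublinear rates are optimal for every KL exponent in $(1/2,1)$. The safeguard is the cause: without it, the third inertial step alone, with a schedule tuned to the instance, solves the four-variable PL example exactly in $O(\log\kappa)$ sweeps. No such example exists with two blocks, where $3\sqrt\kappa+1$ suitably chosen descent updates minimize any smooth coercive PL function. The hard functions are unconstrained and are not network losses. The three-block case remains open.
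\end{abstract}

\end{frontmatter}

\section{Introduction}

Alternating minimization (AM) trains a neural network by splitting its variables into blocks and updating one block at a time. Progress can be slow, and inertia is the usual remedy. The mDLAM method~\cite{mdlam} extrapolates once per block. The TIAM method of Yan, Xu, Wang and Peng~\cite{tiam} extrapolates three times, and is offered as a general framework into which further inertial strategies can be inserted. To allow arbitrary coefficients in $[0,1)$, TIAM tests the objective after \emph{each block update}. If the objective has not decreased, the update is redone without inertia.

The linear rate in \cite[Theorem~2]{tiam} is derived from blockwise convexity, a Lipschitz gradient, this safeguard and the Kurdyka--{\L}ojasiewicz (KL) inequality with exponent $1/2$. Local strong convexity is used only to supply the last of these. Even if the descent and subgradient constants in that proof are of the order of the Lipschitz constant, the contraction factor is $1-\Theta(1/\kappa)$, where $\kappa$ is the condition number. Plain block descent achieves the same order. The choice of better inertial coefficients is raised in~\cite{tiam} as a question for future work.

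There is a reason to hope for more. In a narrow valley, a descent method can overshoot each block minimizer and keep the objective almost constant while the valley floor falls away beneath it. Its steps then become longer and longer. This is how over-relaxation attains a $\sqrt\kappa$ dependence on suitable quadratics~\cite{young}. We show that with four blocks, small obstacles in the valley can defeat this strategy and every other one. Our contributions are as follows:

\begin{itemize}
\item \textbf{A Lower Bound for All Safeguarded Methods:} We construct smooth multi-convex functions on $\mathbb R^4$ on which, from a given starting point, no sequence of non-increasing single-block updates advances faster than one-dimensional gradient descent with a fixed step (Theorem~\ref{thm:main}). The update rule and the block order are arbitrary.
\item \textbf{Optimality of the KL Rates:} For $m\ge4$ blocks, large $\kappa$ and $\varepsilon\le1/4$, the worst-case number of such updates under the Polyak--{\L}ojasiewicz (PL) inequality is $\Theta(m\kappa\log(1/\varepsilon))$ (Theorem~\ref{thm:linear}). Strong convexity near the minimizer does not remove the bound. The known sublinear rates for exponents in $(1/2,1)$ are optimal too (Theorem~\ref{thm:sublinear}).
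\item \textbf{The Roles of the Safeguard and of the Number of Blocks:} Without the safeguard, a tuned schedule for the third inertial coefficient solves the same four-variable PL instance in $O(\log\kappa)$ sweeps (Theorem~\ref{thm:free}). With two blocks, the shortest descent path to a minimizer of a smooth coercive PL function has worst-case length $\Theta(\sqrt\kappa)$ (Theorems~\ref{thm:two} and~\ref{thm:net}).
\end{itemize}

The four-block functions are instances of the general framework of \cite[Section~3.2]{tiam}. They limit what can be proved from the properties listed above, and do not exclude a better analysis that uses further structure of a network. For an actual network objective we prove the weaker bound $\Omega(\sqrt\kappa)$ (Theorem~\ref{thm:net}).

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the class of methods and the hard function. Section~\ref{sec:analysis} states the lower bounds, and Section~\ref{sec:variants} examines their hypotheses. Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

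\section{Related Work}\label{sec:related}

The relevant literature consists of upper bounds for block methods and of lower bounds.

\subsection{Convergence Rates of AM Methods}
Attouch and Bolte~\cite{ab} showed how the KL exponent $\theta$ determines a rate. The distance to the limit decays linearly for $\theta=1/2$, and as $O(k^{-(1-\theta)/(2\theta-1)})$ for $\theta\in(1/2,1)$. Xu and Yin~\cite{xuyin} proved these rates for multi-convex block descent, and Xu, Bao and Xing~\cite{xbx} studied KL rates for AM training of networks. The use of two extrapolation points per block goes back to Pock and Sabach~\cite{ipalm}. Linear rates under the PL inequality are due to Polyak~\cite{polyak}; see~\cite{kns} for coordinate methods. On structured quadratics, long block steps give acceleration without momentum~\cite{young,pengyin}. Our two-block argument is a nonlinear form of Young's over-relaxation.

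\subsection{Lower Bounds}
The closest result is that of Yue, Fang and Lin~\cite{yfl}: deterministic first-order methods need $\Omega(\kappa\log(1/\varepsilon))$ gradients on PL functions. Masiha, Kiyavash and Thiran~\cite{mkt} give first-order lower bounds for other exponents. These are oracle bounds based on chains of hidden coordinates. The chain in~\cite{yfl} has dimension of order $\kappa\log(1/\varepsilon)$, and an oracle bound says nothing about a method that knows the function. Our bound restricts the iterates instead of the information. It holds in dimension four, for one function at all accuracies, and for methods that use randomization, higher derivatives or exact block solves.

Other lower bounds for block methods concern specified updates, such as cyclic coordinate descent~\cite{sunye,kamri}. Powell's examples~\cite{powell} concern exact coordinate minimization. Building a slow example from local pieces placed along a prescribed gradient sequence is an idea of Cartis, Gould and Toint~\cite{cgt}. The new ingredient here is a piece that slows down every blockwise descent path at once.

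\section{Model and Algorithm}\label{sec:model}

Table~\ref{tab:notation} lists the main symbols. Norms are Euclidean unless indicated.

\begin{table}[h]\centering\small
\caption{Main symbols.}\label{tab:notation}
\begin{tabular}{cl|cl}
\toprule
Symbol & Meaning & Symbol & Meaning\\
\midrule
$m$ & Number of blocks & $\psi$ & Profile of the valley floor\\
$x^k$ & Iterate after $k$ sweeps & $Q$ & Convex valley\\
$x^{(j)}$ & Iterate after $j$ block updates & $P$ & One obstacle\\
$M,\mu$ & Lipschitz and PL constants & $\sigma_n,\lambda_n$ & Position and scale of obstacle $n$\\
$\kappa$ & Upper bound on $M/\mu$ & $g_n$ & Rescaled objective at obstacle $n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Problem Formulation}
We minimize a coercive function $F(x_1,\dots,x_m)$ with $M$-Lipschitz gradient and minimum value $F^*$. It is \emph{multi-convex} if it is convex in each block separately. It satisfies the \emph{PL inequality} if
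\[
\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F^*)\qquad\text{for all }x .
\]
Let $\mathcal F_m(\kappa)$ be the class of such multi-convex PL functions with $M/\mu\le\kappa$. We say that $F$ has \emph{KL exponent} $\theta$ at a minimizer if $\|\nabla F\|\ge c\,(F-F^*)^\theta$ near it for some $c>0$.

\subsection{Safeguarded Inertial Methods}
For a smooth unconstrained objective, one sweep of the triple-inertial scheme of~\cite{tiam} performs, for $i=1,\dots,m$,
\begin{equation}\label{eq:tiam}
\begin{aligned}
x_i^{k+1}&=x_i^k+p_1(x_i^k-x_i^{k-1})-\eta\,\nabla_iF\big(\bar x_{<i}^{k+1},\;x_i^k+p_2(x_i^k-x_i^{k-1}),\;\bar x_{>i}^k\big),\\
\bar x_i^{k+1}&=x_i^{k+1}+p_3(x_i^{k+1}-x_i^k).
\end{aligned}
\end{equation}
The safeguard acts between these two lines. If $F(x_{\le i}^{k+1},x_{>i}^k)\ge F(x_{<i}^{k+1},x_{\ge i}^k)$, then $x_i^{k+1}$ is replaced by a plain block gradient step with backtracking, which cannot increase $F$. We retain only the following consequence.

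\begin{definition}
A sequence $x^{(0)},x^{(1)},\dots$ is a \emph{block-monotone path} if consecutive points differ in at most one block and $F(x^{(j+1)})\le F(x^{(j)})$ for all $j$.
\end{definition}

The safeguarded iterates form such a path for any coefficients, any number of inertial terms and any block order. The extrapolated points at which gradients are evaluated are unrestricted.

\subsection{Construction of the Hard Function}\label{sec:construction}

\subsubsection{One obstacle}
Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0<\chi'\le6$ on $(0,1)$. For $i<j$, the plateau
\[
I_{i,j}(s)=\chi(s-i+1)\,\chi(j+1-s)
\]
equals $1$ on $[i,j]$ and is positive exactly on $(i-1,j+1)$. Put
\[
\beta=I_{1,2},\qquad w=I_{4,5}+I_{9,10},\qquad \zeta=I_{-1,1}.
\]
Choose $U>0$ with $U^2\ge80\max|\zeta''|$, and set
\begin{gather*}
S=1100,\qquad E_0=4S+4U^2+41,\qquad E=2(E_0+11S),\\
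H=E+12S,\qquad K=3(E+11S),\qquad R=\sqrt{E+13S}.
\end{gather*}
For parameters $\tau\in(0,1]$ and $\Lambda\ge R+1$, and with $q=(t,u,v)\in\mathbb R^3$, define
\begin{align}
D(s)&=\Big(2S\int_0^sI_{5,9}+H\chi(s-6)\Big)\chi(11-s),\qquad \omega(t)=\chi\Big(1-\frac{t-1}\tau\Big),\nonumber\\
P_0(s,q)&=\underbrace{K\beta(s)\big(\sqrt{1+t^2+v^2}-1\big)}_{\text{gate}}+\underbrace{D(s)\,\omega(t)}_{\text{dam}}-\underbrace{25\,w(s)\,\zeta(u/U)\arctan t}_{\text{bypass}},\label{eq:P}\\
P(s,q)&=\zeta(\|q\|/\Lambda)\,P_0(s,q).\nonumber
\end{align}
Lemma~\ref{lem:obstacle} fixes $\tau$ and $\Lambda$. The function $P$ is $C^\infty$, is supported in $\{0\le s\le11,\ \|q\|\le2\Lambda\}$, and satisfies $P\ge-40$.

Two blocks will control $(s,u)$, where $s$ measures progress along the valley. The other two will control $(t,v)$. The gate forces $t^2+v^2$ to be small. The dam can be passed only at $t>1$, and a descent path can increase $t^2+v^2$ only through the bypass. The bypass is open only when $u$ is bounded as well. Hence the path must come close to the valley floor, and it loses the height that longer steps would require.

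\subsubsection{The valley}
Fix $\delta>0$ with $\delta\le1/(100\Lambda)$ and $6\delta\sup\|\nabla^2P\|\le1$. For $x\in\mathbb R^4$, use the linear coordinates
\[
\sigma=\delta(x_1+x_2),\qquad y=\big(\delta(x_3+x_4),\;x_1-x_2,\;x_3-x_4\big).
\]

\begin{assumption}\label{ass}
The profile $\psi:\mathbb R\to\mathbb R$ is even and $C^2$, with $\psi(0)=0$, $0\le\psi''\le1$, and $\psi'>0$ on $(0,\infty)$.
\end{assumption}

Given $\sigma_0>0$, let
\begin{equation}\label{eq:gd}
\lambda_n=\psi'(\sigma_n)/S,\qquad \sigma_{n+1}=\sigma_n-11\lambda_n=\sigma_n-\tfrac1{100}\psi'(\sigma_n).
\end{equation}
This is gradient descent on $\psi$, and $\sigma_n$ decreases to $0$ through positive values. For $n_0\in\{1,2,\dots,\infty\}$, define
\begin{equation}\label{eq:F}
Q(x)=\psi(\sigma)+\|y\|^2,\qquad
F(x)=Q(x)+\sum_{0\le n<n_0}\lambda_n^2\,P\Big(\frac{\sigma_n-\sigma}{\lambda_n},\frac y{\lambda_n}\Big).
\end{equation}
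The blocks are the four coordinates $x_i$. The starting point $x^{(0)}$ has $\sigma=\sigma_0$ and $y=0$, so $F(x^{(0)})=\psi(\sigma_0)$. The \emph{local coordinates} and \emph{local objective} of obstacle $n$ are
\[
s=\frac{\sigma_n-\sigma}{\lambda_n},\qquad q=\frac y{\lambda_n},\qquad g_n=\frac{F-\psi(\sigma_n)}{\lambda_n^2}.
\]

\section{Convergence Analysis}\label{sec:analysis}

An absolute constant is one that is independent of $\psi$, $\sigma_0$, $n_0$, $m$ and $\kappa$. Our absolute constants are large, and we have not tried to reduce them.

\subsection{Properties of the Hard Function}

\begin{lemma}[No Critical Points]\label{lem:obstacle}
The parameters $\tau$ and $\Lambda$ can be chosen so that $\partial_u^2P\ge-1$ and $\partial_v^2P\ge-1$ everywhere, and so that
\[
G_\alpha(s,q)=-\alpha s+\|q\|^2+P(s,q)
\]
has no critical point for any $\alpha\in[3S/4,S]$.
\end{lemma}

Thus an obstacle never stops gradient flow. The next lemma makes this quantitative.

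\begin{lemma}[Regularity]\label{lem:regular}
There are absolute constants $M,c,C>0$ such that, under Assumption~\ref{ass}, the function $F$ has an $M$-Lipschitz gradient, is $\frac12$-strongly convex in each block, and satisfies
\[
\tfrac12Q\le F\le CQ,\qquad |F-Q|\le C\psi'(\sigma)^2,\qquad \|\nabla F\|\ge c\,\|\nabla Q\| .
\]
If $n_0<\infty$, then $F=Q$ near the origin.
\end{lemma}

In particular, $F$ is coercive, $F^*=0$, and the origin is the only critical point. Moreover, $F$ inherits the PL inequality or KL exponent of $Q$.

\begin{lemma}[Forced Loss of Height]\label{lem:cross}
Let $n<n_0$. Suppose that a block-monotone path starts at a point with $s\le2$ and $g_n\le E$, in the local coordinates of obstacle $n$. If the path reaches $s\ge11$, it takes at least ten updates to do so, and its first such iterate has $s<12$ and $g_n\le E_0$.
\end{lemma}

The exit level $E_0$ is low enough for the lemma to apply again at the next obstacle. Appendix~B proves the three lemmas.

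\subsection{Lower Bounds for Safeguarded Methods}

\begin{theorem}[Comparison with Gradient Descent]\label{thm:main}
Under Assumption~\ref{ass}, every block-monotone path of the function \eqref{eq:F} that starts at $x^{(0)}$ satisfies
\[
\sigma(x^{(j)})\ge\sigma_j\qquad\text{and}\qquad F(x^{(j)})\ge\tfrac12\psi(\sigma_j)
\]
for all integers $0\le j\le n_0$, where $(\sigma_j)$ is the gradient sequence \eqref{eq:gd}.
\end{theorem}

Quadratic and higher-order profiles give the next two results.

\begin{theorem}[Optimal Linear Rate]\label{thm:linear}
There is an absolute constant $C_0$ with the following property. For every $m\ge4$ and $\kappa\ge2C_0$, there are $F\in\mathcal F_m(\kappa)$ on $\mathbb R^m$ and a non-optimal point $x^{(0)}$ such that every block-monotone path from $x^{(0)}$ satisfies
\begin{equation}\label{eq:linear}
F(x^{(j)})-F^*\ge\frac12\Big(1-\frac{C_0}\kappa\Big)^{j/\lfloor m/4\rfloor}\big(F(x^{(0)})-F^*\big)\qquad\text{for all }j\ge0 .
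\end{equation}
This $F$ is everywhere within a factor $1\pm O(1/\kappa)$ of a positive definite quadratic form. If \eqref{eq:linear} is required only for $j\le n_0<\infty$, then $F$ can be taken equal to that form near the minimizer.

Consequently, for $\varepsilon\le1/4$, the shortest block-monotone path to relative error $\varepsilon$ has length $\Theta(m\kappa\log(1/\varepsilon))$ in the worst case over $\mathcal F_m(\kappa)$ and over starting points.
\end{theorem}

\begin{theorem}[Optimal Sublinear Rates]\label{thm:sublinear}
For every $\theta\in(1/2,1)$ there are a coercive multi-convex $F:\mathbb R^4\to\mathbb R$, a point $x^{(0)}$ and $c_\theta>0$ with the following properties. The function $F$ has a Lipschitz gradient and KL exponent $\theta$ at its only critical point $x^*$. Every block-monotone path from $x^{(0)}$ satisfies, for all $j\ge0$,
\[
\|x^{(j)}-x^*\|\ge c_\theta\,(j+1)^{-\frac{1-\theta}{2\theta-1}},\qquad F(x^{(j)})-F^*\ge c_\theta\,(j+1)^{-\frac1{2\theta-1}} .
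\]
\end{theorem}

The distance bound matches the upper bounds of~\cite{ab,xuyin}. Appendix~C proves all the theorems.

\begin{remark}[Consequence for TIAM]
The conclusion of \cite[Theorem~2]{tiam} has the form
\[
F(x^{k+1})-F^*\le C_9\,\big(F(x^{k-1})-F^*\big)\qquad\text{for }k>k_1 .
\]
Two sweeps over four blocks consist of eight updates. On the function of Theorem~\ref{thm:linear} with $m=4$, this conclusion therefore forces
\[
C_9\ge(1-C_0/\kappa)^8\ge1-8C_0/\kappa ,
\]
whatever inertial strategy is used inside the safeguard. For finite $n_0$, the function is strongly convex near its minimizer. A fixed $C_9<(1-C_0/\kappa)^8$ then requires $k_1\to\infty$ as $n_0\to\infty$, although $\kappa$, the starting point, the initial gap and the Hessian at the minimizer all stay fixed.
\end{remark}

\section{The Effect of the Safeguard and of the Number of Blocks}\label{sec:variants}

\subsection{Removing the Safeguard}
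The slow rate is not imposed by the form of the updates \eqref{eq:tiam}. The following result uses only the third inertial step, with the base value $0.55$ adopted in the experiments of~\cite{tiam}.

\begin{theorem}[Termination without the Safeguard]\label{thm:free}
Let $F$ and $x^{(0)}$ be those constructed for Theorem~\ref{thm:linear} with $m=4$. Run \eqref{eq:tiam} without the safeguard, from $x^{-1}=x^0=\bar x^0=x^{(0)}$, with $p_1=p_2=0$. There are a constant step size $\eta<1/2$ and a schedule $p_3\in[0,0.55]$ for which the iterates reach the minimizer exactly in $O(\log\kappa)$ sweeps. The schedule equals $0.55$ except in the last two sweeps.
\end{theorem}

The step size and the end of the schedule are tuned to the instance, so this is not a guarantee for the class $\mathcal F_4(\kappa)$. Theorem~\ref{thm:linear} allows the same tuning. On this instance, the safeguard alone raises the best possible cost from $O(\log\kappa)$ to $\Omega(\kappa\log(1/\varepsilon))$.

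\subsection{Fewer Blocks}

\begin{theorem}[Two Blocks]\label{thm:two}
Let $F(x_1,x_2)$ be coercive, with $M$-Lipschitz gradient and PL constant $\mu$, and let $\kappa=M/\mu$. The blocks may have any finite dimension, and no convexity is assumed. From every point there is a path of at most $3\sqrt\kappa+1$ single-block updates, each strictly decreasing $F$, that ends at a global minimizer.
\end{theorem}

This is an existence statement, since the path is built from full knowledge of $F$. It shows that Theorem~\ref{thm:linear} fails for two blocks. Its order is optimal, by an example that is also an instance of the training problem of~\cite{tiam}. Take one layer, one sample with input and label $1$, squared loss, weight decay $\nu\in(0,1]$ and penalty $\rho=1$:
\begin{equation}\label{eq:net}
F(W,b,z)=\tfrac12(z-1)^2+\tfrac\nu2W^2+\tfrac12(z-W-b)^2 .
\end{equation}

\begin{theorem}[A One-Layer Network]\label{thm:net}
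The function \eqref{eq:net} is strongly convex, with condition number at most $20/\nu$ and $F^*=0$. On any block-monotone path from $(1,0,1)$, an iterate reached with $k\le\pi/(4\sqrt\nu)$ updates of $W$ satisfies
\[
F\ge\cos^2(2k\sqrt\nu)\,F(1,0,1).
\]
The same holds for the two-block function $F(W,b,1)$.
\end{theorem}

With $\kappa=20/\nu$, halving this objective takes $\Omega(\sqrt\kappa)$ sweeps of any safeguarded method.

\section{Conclusion}\label{sec:conclusion}

On smooth multi-convex problems with at least four blocks, testing the objective after every block update fixes the order of the worst-case KL rates. Additional inertial steps and better coefficients cannot change that order. A faster guarantee for the iterates must relax the test or use more structure of the objective.

We have not settled the case of three blocks, where the worst-case cost of reducing the gap by a factor of four lies between orders $\sqrt\kappa$ and $\kappa$. Our obstacle uses two separate pairs of blocks and does not extend to that case. It also remains open whether the order $\kappa$ occurs for a smooth penalty objective of an actual network that satisfies the PL inequality.

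\section*{Appendix}

\subsection*{A. Preliminary Results}

\noindent\textbf{Segments.} If $F$ is multi-convex and a single-block update from $x$ to $x'$ has $F(x')\le F(x)$, then
\begin{equation}\label{eq:segment}
F\le F(x)\quad\text{on the whole segment }[x,x'].
\end{equation}

\noindent\textbf{The dam.} For $s\le10$ we have $D'=2SI_{5,9}+H\chi'(s-6)$, and for $s\ge10$ we have $D'\le0$. The following properties result.
\begin{itemize}
\item[(D1)] $D\ge0$, and $D=0$ outside $(4,11)$. Also $D\le4S$ for $s\le6$, and $D\ge H$ on $[7,10]$.
\item[(D2)] If $0<D'(s)<2S$, then $s\in[4,5]\cup[9,10]$, and hence $w(s)=1$.
\item[(D3)] $d_0=\min\{D(s):D'(s)\ge S/2\}$ is positive. Indeed, the set is compact and nonempty, and the nonnegative function $D$ vanishes only where $D'=0$.
\end{itemize}

\noindent\textbf{The cells.} Call $\{\sigma_{n+1}\le\sigma\le\sigma_n\}$ the $n$-th cell. In local coordinates it is $\{0\le s\le11\}$. On this cell, all terms of the sum in \eqref{eq:F} except the $n$-th vanish together with their derivatives. For $n<n_0$ we therefore have, on the cell,
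\begin{equation}\label{eq:local}
g_n=-\ell_n(s)+\|q\|^2+P(s,q),\qquad \ell_n(s)=\frac{\psi(\sigma_n)-\psi(\sigma_n-\lambda_ns)}{\lambda_n^2}.
\end{equation}
Since $0\le\psi''\le1$, we have $\ell_n'(s)=\psi'(\sigma)/\lambda_n\in[S-11,S]$ on the cell. Thus
\begin{equation}\label{eq:cell}
0\le\ell_n\le11S,\qquad \lambda_n\le\psi'(\sigma)/1000,\qquad 0.99\,\lambda_n\le\lambda_{n+1}\le\lambda_n .
\end{equation}
Together with $P\ge-40$, this gives on all of $\mathbb R^4$
\begin{equation}\label{eq:below}
F\ge\|y\|^2+\tilde\psi(\sigma),\qquad\text{where }\tilde\psi=\psi-4\cdot10^{-5}(\psi')^2 .
\end{equation}
The function $\tilde\psi$ is nondecreasing on $[0,\infty)$, because $\psi''\le1$. Moreover $\sigma_n-12\lambda_n>0$, and by convexity of $\psi$,
\[
\tilde\psi(\sigma_n-12\lambda_n)\ge\psi(\sigma_n)-\big(12S+4\cdot10^{-5}S^2\big)\lambda_n^2\ge\psi(\sigma_n)-13S\lambda_n^2 .
\]
Hence $g_n\ge\|q\|^2-13S$ whenever $s\le12$, including for negative $s$. In particular,
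\begin{equation}\label{eq:tube}
s\le12\ \text{ and }\ g_n\le E\quad\Longrightarrow\quad\|q\|\le R .
\end{equation}
Finally, $(\psi')^2\le2\psi$, since $2\psi-(\psi')^2$ is even, vanishes at $0$ and is nondecreasing on $[0,\infty)$.

\subsection*{B. Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:obstacle}]
\emph{Choice of $\tau$.} The interval $J=[S/(2\max D'),\,5/8]$ is a compact subset of $(0,1)$, so $\chi'$ has a positive minimum on $\chi^{-1}(J)$. Choose $\tau\in(0,1]$ so small that
\begin{equation}\label{eq:tau}
\omega(t)\in J\quad\Longrightarrow\quad d_0\,\omega'(t)\le-5 .
\end{equation}

\emph{Choice of $\Lambda$.} Since $|25\arctan t|<40$, the choice of $U$ gives $\partial_u^2P_0\ge-1/2$. Also $\partial_v^2P_0\ge0$. We have $|P_0|\le C_1(1+\|q\|)$ and $\|\nabla_qP_0\|\le C_1$, with $C_1$ independent of $\Lambda$. The first and second derivatives of $\zeta(\|q\|/\Lambda)$ are $O(\Lambda^{-1})$ and $O(\Lambda^{-2})$, and are supported in $\Lambda\le\|q\|\le2\Lambda$. By the product rule there is a constant $C_2$, independent of $\Lambda$, such that
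\[
\min\{\partial_u^2P,\ \partial_v^2P\}\ge-\tfrac12-C_2/\Lambda,\qquad \|\nabla_qP\|\le C_2 .
\]
Take $\Lambda=\max\{R+1,2C_2\}$. This proves the two second-derivative bounds.

\emph{Critical points.} Suppose that $(s,t,u,v)$ is a critical point of $G_\alpha$. Then $2\|q\|\le C_2$, so $P=P_0$ near this point. The function $G_\alpha$ is even and strictly convex in each of $u$ and $v$, so $u=v=0$.

If $s\le3$, the dam and the bypass vanish with their derivatives. Then
\[
\partial_tG_\alpha=t\,\big(2+K\beta(s)/\sqrt{1+t^2}\big),
\]
which forces $t=0$. But then $\partial_sG_\alpha=-\alpha\ne0$.

If $s>3$, the gate vanishes. Since $|w'|\le6$ and $240\le S/4$, the equation $\partial_sG_\alpha=0$ gives
\[
D'(s)\,\omega(t)=\alpha+25\,w'(s)\arctan t\in[S/2,\,5S/4].
\]
Hence $D'(s)\ge S/2$. Also $\omega(t)>0$, so $t<2$. Now
\[
\partial_tG_\alpha=2t+D(s)\,\omega'(t)-\frac{25\,w(s)}{1+t^2},\qquad\text{with } D\omega'\le0\text{ and }w\ge0 .
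\]
If $D'(s)<2S$, then $w(s)=1$ by (D2), and $\partial_tG_\alpha\le2t-25/(1+t^2)<0$ because $t<2$. If $D'(s)\ge2S$, then $\omega(t)\in J$, and (D3) and \eqref{eq:tau} give $\partial_tG_\alpha\le4-5<0$. Both cases contradict criticality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
First let $n_0<\infty$. Then $F$ is $C^2$ and equals $Q$ near the origin. In the coordinates $(\sigma,y)$, the Hessian of each term of the sum has norm at most $C_P=\sup\|\nabla^2P\|$. At each point at most one of these Hessians is nonzero. This gives an absolute constant $M$.

For $i=1,2$ we have $\partial_{x_i}=\delta\partial_\sigma\pm\partial_{y_2}$, and for $i=3,4$ we have $\partial_{x_i}=\delta\partial_{y_1}\pm\partial_{y_3}$. Since $\partial_{x_i}^2Q\ge2$, Lemma~\ref{lem:obstacle} and the choice of $\delta$ give
\[
\partial_{x_i}^2F\ge2-1-3\delta C_P\ge\tfrac12 .
\]
Because $\lambda_n\to0$, the partial sums and their gradients converge uniformly. Both properties therefore pass to $n_0=\infty$.

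By \eqref{eq:cell} and the boundedness of $P$, we have $|F-Q|\le C\psi'(\sigma)^2$. Combining this and \eqref{eq:below} with $(\psi')^2\le2\psi$ gives $Q/2\le F\le CQ$, after enlarging $C$.

It remains to compare the gradients. They coincide unless the point lies in a cell $n<n_0$ and has $\|q\|\le2\Lambda$. At such a point put $\alpha=\ell_n'(s)\in[3S/4,S]$. In the coordinates $(\sigma,y)$, the gradient of $F$ has norm $\lambda_n\|\nabla G_\alpha(s,q)\|$, and that of $Q$ has norm $\lambda_n\|(\alpha,2q)\|$. By Lemma~\ref{lem:obstacle}, their ratio is a positive continuous function of $(\alpha,s,q)$ on a fixed compact set. It is therefore bounded below by an absolute constant. The change to the coordinates $x$ is a fixed invertible linear map, so $\|\nabla F\|\ge c\|\nabla Q\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
All iterates satisfy $g_n\le E$. Write $B=t^2+v^2$. Updates of $x_1$ and $x_2$ change only $(s,u)$, and updates of $x_3$ and $x_4$ change only $(t,v)$.

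\emph{Step 1: an update from a point with $s\le11$ changes $s$ by less than $1$.} Along an update of $x_1$ or $x_2$ we have $|\Delta s|=\delta|\Delta u|$. Suppose that $|\Delta s|\ge1$, and consider the point of the segment at which $|\Delta s|=1$. It has $s\le12$, and $g_n\le E$ by \eqref{eq:segment}. Applying \eqref{eq:tube} to this point and to the start of the segment gives $1/\delta\le2R$. This contradicts the choice of $\delta$.

Thus at least ten updates are needed to reach $s\ge11$, and the first such iterate has $s<12$. By monotonicity, it remains to find an earlier iterate with $g_n\le E_0$.

Let $j''$ be the first index with $s\ge7$, and let $j'$ be the last index before $j''$ with $s\le2$. By Step~1, we have $s\in(1,2]$ at $j'$ and $s\in[7,8)$ at $j''$. The iterates in between have $s\in(2,7)$. By \eqref{eq:tube}, formula \eqref{eq:local} holds with $P=P_0$ at all indices in $[j',j'']$.

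\emph{Step 2: the gate forces $B<1$ at $j'$.} At this iterate $\beta=1$ and $D=w=0$. Hence
\[
E\ge-11S+K\big(\sqrt{1+B}-1\big).
\]
By the choice of $K$, this gives $\sqrt{1+B}\le4/3$, so $B<1$.

\emph{Step 3: $B$ cannot grow while the bypass is closed.} Call an iterate with index in $[j',j'')$ \emph{closed} if $w(s)\zeta(u/U)=0$. We claim that an update from a closed iterate with $B<1$ does not increase $B$. Only updates of $x_3$ and $x_4$ matter, so $(s,u)$ is fixed. On the disc $t^2+v^2\le1$ we have $\|q\|\le R+1\le\Lambda$ and $\omega(t)=1$. On this disc, therefore,
\[
g_n=\big[-\ell_n(s)+u^2+D(s)\big]+B+K\beta(s)\big(\sqrt{1+B}-1\big),
\]
which is strictly increasing in $B$. If the update increased $B$, its segment would contain a point of the disc with a larger $B$ than at the start. The objective would be larger there, contrary to \eqref{eq:segment}.

\emph{Step 4: the dam forces the bypass to open.} Suppose that all iterates with index in $[j',j'')$ are closed. By Steps~2 and~3, $B<1$ at $j''$, so $\omega(t)=1$ there. At that iterate we also have $w(s)=0$ and $D(s)\ge H$. Hence $g_n\ge H-11S>E$, a contradiction.

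So there is a first index in $[j',j'')$ whose iterate is not closed. By Steps~2 and~3, this iterate has $B<1$. Since $w(s)\zeta(u/U)>0$ and $s<7$, it also has $3<s<6$ and $|u|<2U$. The gate vanishes there and $\ell_n\ge0$, so (D1) gives
\[
g_n\le(1+4U^2)+4S+40=E_0 .\qedhere
\]
\end{proof}

\subsection*{C. Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j_n$ be the first index with $\sigma\le\sigma_n$, and put $j_n=\infty$ if there is none. We show by induction on $n\le n_0$ that, if $j_n$ is finite, the iterate at $j_n$ has $s\le2$ and $g_n\le E$ in the local coordinates of index $n$. For $n=0$ we have $j_0=0$ and $s=g_0=0$.

Suppose that the claim holds for some $n<n_0$, and that $j_{n+1}$ is finite. Lemma~\ref{lem:cross} gives $j_{n+1}\ge j_n+10$. It also gives $s<12$ and $g_n\le E_0$ at $j_{n+1}$. By \eqref{eq:cell}, the next local coordinate of this iterate is $(s-11)\lambda_n/\lambda_{n+1}\le2$, and
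\[
g_{n+1}=\frac{\lambda_n^2}{\lambda_{n+1}^2}\big(g_n+\ell_n(11)\big)\le2(E_0+11S)=E .
\]
This completes the induction and shows that $j_n\ge10n$.

For $1\le n\le n_0$ we thus have $n<j_n$, so $\sigma(x^{(n)})>\sigma_n$. The bound on $F$ follows from $F\ge Q/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
First let $m=4$. Take $\psi(\sigma)=\sigma^2/(2N)$ with $N\ge1$, and $\sigma_0=2\delta$, so that $x^{(0)}=(1,1,0,0)$. Then $Q$ is a quadratic form whose least eigenvalue is at least an absolute constant times $1/N$. By Lemma~\ref{lem:regular}, $F$ satisfies the PL inequality with $\mu=c_1/N$ for an absolute constant $c_1\in(0,1]$. The same lemma gives $|F-Q|\le(2C/N)Q$.

We may assume $M\ge2$. Put $C_0=M/c_1$ and $N=\kappa/C_0$, so that $F\in\mathcal F_4(\kappa)$. Since $\sigma_j=(1-\frac1{100N})^j\sigma_0$, Theorem~\ref{thm:main} yields, for $j\le n_0$,
\[
F(x^{(j)})\ge\frac12\Big(1-\frac1{100N}\Big)^{2j}F(x^{(0)})\ge\frac12\Big(1-\frac{C_0}\kappa\Big)^{j}F(x^{(0)}).
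\]

For general $m$, take the sum of $r=\lfloor m/4\rfloor$ copies of this function in disjoint variables. For each remaining coordinate add $x_i^2$ and start it at $0$. The constants $M$ and $\mu$ are unchanged. A block-monotone path of the sum induces one in each copy, and the numbers of updates in the copies total at most $j$. Since $h\mapsto(1-C_0/\kappa)^h$ is convex and decreasing, Jensen's inequality gives \eqref{eq:linear} for $j\le n_0$. The choices $n_0=\infty$ and $n_0<\infty$ give the two versions of the statement.

For $\varepsilon\le1/4$ and $\kappa\ge2C_0$, \eqref{eq:linear} implies the lower bound $\Omega(m\kappa\log(1/\varepsilon))$. The matching upper bound is standard~\cite{kns}. A step of size $1/M$ in the block with the largest partial gradient lowers $F$ by at least
\[
\frac{\|\nabla F\|^2}{2mM}\ge\frac{F-F^*}{m\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sublinear}]
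Let $d=1/(1-\theta)>2$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(\sigma)=\min\{|\sigma|^{d-2},1\}$. Take $\sigma_0=1$ and $n_0=\infty$. Near the origin, $Q$ is comparable to $|\sigma|^d+\|y\|^2$, and $\|\nabla Q\|$ is comparable to $|\sigma|^{d-1}+\|y\|$. Since $\theta=(d-1)/d>1/2$, the function $Q$ has KL exponent $\theta$. By Lemma~\ref{lem:regular}, so does $F$.

Put $h_n=\sigma_n^{d-2}\le1$. By \eqref{eq:gd} and Bernoulli's inequality,
\[
h_{n+1}=h_n\Big(1-\frac{h_n}{100(d-1)}\Big)^{d-2}\ge h_n\Big(1-\frac{h_n}{100(d-1)}\Big)^{d-1}\ge h_n\Big(1-\frac{h_n}{100}\Big).
\]
Hence $1/h_{n+1}\le1/h_n+1$, and so $\sigma_j\ge(j+1)^{-1/(d-2)}$. Theorem~\ref{thm:main} now gives both bounds, because $\psi(\sigma)=\sigma^d/(d(d-1))$ on $[0,1]$ and
\[
\frac1{d-2}=\frac{1-\theta}{2\theta-1},\qquad \frac d{d-2}=\frac1{2\theta-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
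We construct the run for $Q$ and show that $\nabla F=\nabla Q$ at all its query points. It is then also a run for $F$.

\emph{Points at which the gradients agree.} We claim that $\nabla F=\nabla Q$ at $(1-\xi,1-\xi',0,0)$ in each of the following cases:
\begin{itemize}
\item[(i)] $\xi,\xi'\ge0$ and $\max\{\xi,\xi'\}\ge1.05\min\{\xi,\xi'\}$;
\item[(ii)] $\xi=1$ or $\xi'=1$.
\end{itemize}
By \eqref{eq:cell} and $\delta\Lambda\le1/100$, every point in the support of obstacle $n$ satisfies
\begin{equation}\label{eq:cone}
x_1+x_2>0,\qquad |x_1-x_2|\le2\Lambda\lambda_n\le\frac{x_1+x_2}{50000N}.
\end{equation}
This fails in case (ii). In case (i) with $\xi+\xi'>6/(SN)$, we have $x_1+x_2\le2$ and
\[
|x_1-x_2|\ge\frac{\xi+\xi'}{41}>\frac1{8000N},
\]
so \eqref{eq:cone} fails again. In case (i) with $\xi+\xi'\le6/(SN)$, the point lies in cell $0$ with $s=SN(\xi+\xi')/2\le3$. Only the gate is present there, and its value and gradient vanish at $t=v=0$. This proves the claim.

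\emph{The run for $Q$.} Put $\gamma=\delta^2/(2N)$, $\eta=1/(2+2\gamma)$ and $\varrho=(1-\gamma)/(1+\gamma)$. The coordinates $x_3,x_4$ stay at $0$, while $x_1^{k+1}=\varrho\,\bar x_2^k$ and $x_2^{k+1}=\varrho\,\bar x_1^{k+1}$. Write $\xi_{2k-1}=1-x_1^k$ and $\xi_{2k}=1-x_2^k$, and define $\bar\xi_j$ from $\bar x$ in the same way. These numbers vanish for $j=-1,0$. For $j\ge1$,
\[
\xi_j=1-\varrho+\varrho\,\bar\xi_{j-1},\qquad \bar\xi_j=\xi_j+p_3(\xi_j-\xi_{j-2}).
\]

Use $p_3=0.55$ for as long as the resulting sweep ends with $\bar x_2>0$, and call these sweeps \emph{regular}. We claim that throughout the regular sweeps
\begin{equation}\label{eq:growth}
\bar\xi_{j-1}\le\xi_j,\qquad 1.05\,\xi_j\le\bar\xi_j<1 .
\end{equation}
Argue by induction on $j$. The first inequality follows from $\bar\xi_{j-1}<1$. It gives $\xi_j\ge1.05^2\xi_{j-2}$, and so
\[
\bar\xi_j\ge\big(1+0.55(1-1.05^{-2})\big)\xi_j\ge1.05\,\xi_j .
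\]
For even $j$, the bound $\bar\xi_j<1$ is the definition of a regular sweep. For odd $j$, the inequality $\bar\xi_j\ge1$ would give $\xi_{j+1}\ge1>\xi_{j-1}$ and then $\bar\xi_{j+1}\ge1$, which is excluded. This proves \eqref{eq:growth}.

Since $\xi_1=1-\varrho\ge\gamma$, there are only $O(\log N)=O(\log\kappa)$ regular sweeps. In the next sweep, $p_3=0.55$ would give $\bar x_2\le0$, whereas $p_3=0$ would multiply the positive number $\bar x_2$ by $\varrho^2$. By continuity, some $p_3\in(0,0.55]$ gives $\bar x_2=0$, and we use that value. One further sweep with $p_3=0$ gives $x_1=x_2=0$.

\emph{The query points.} Consider the sweep that produces $\xi_j$ and $\xi_{j+1}$, with $j$ odd. Its queries correspond to the pairs $(\xi_{j-2},\bar\xi_{j-1})$ for block~1, $(\bar\xi_j,\xi_{j-1})$ for block~2, and $(\bar\xi_j,\bar\xi_{j+1})$ for blocks 3 and~4.

In a regular sweep, all three pairs are of type (i) by \eqref{eq:growth}. In the sweep with the tuned coefficient, the first pair is of type (i) by \eqref{eq:growth}. So is the second, because $\bar\xi_j\ge\xi_j\ge\bar\xi_{j-1}\ge1.05\,\xi_{j-1}$. The third is of type (ii). In the last sweep, all three are of type (ii).
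\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Normalize $F^*=0$ and assume $F_0=F(x^{(0)})>0$, so that $\kappa\ge1$. We use the classical length estimate for the gradient flow $\Gamma$ started at a point $z$. The PL inequality gives $-\frac{d}{dT}\sqrt{F(\Gamma(T))}\ge\sqrt{\mu/2}\,\|\Gamma'(T)\|$ while $F>0$. Hence
\begin{equation}\label{eq:flow}
\sqrt{F(\Gamma(T))}\le\sqrt{F(z)}-\sqrt{\mu/2}\;\|\Gamma(T)-z\| .
\end{equation}
The flow has finite length and $F(\Gamma(T))\le e^{-2\mu T}F(z)$, so it converges to a minimizer $z^\infty$.

Let $\bar F=(1-\frac1{4\kappa})F_0$. We maintain a point $x$ with $F(x)>\bar F$ and an active block. Let $A$ be the minimum of $F$ over the active block with the other block fixed, and put $e=1-\sqrt{A/\bar F}\le1$.

Initially, take the block with the larger partial gradient. Its squared norm is at least $\mu F_0$, so $A\le(1-\frac1{2\kappa})F_0$. Thus $A/\bar F\le1-\frac1{4\kappa}$ and $e\ge\frac1{8\kappa}$. The steps below only increase $e$, so $A<\bar F$ throughout.

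By symmetry, suppose that block 1 is active. Let $z=(z_1,x_2)$ attain $A$, let $\Gamma$ be the flow from $z$, and choose a level $F'\in(\bar F,F(x))$.

If $F(z_1^\infty,x_2)\le F'$, move to $(z_1^\infty,x_2)$. Then move to $z^\infty$, unless the point is already optimal, and stop.

Otherwise, by continuity, there is a time $T$ with $F(\Gamma_1(T),x_2)=F'$. Move to this point and make block 2 active. Since $\nabla_1F(z)=0$, we have
\[
\bar F-A\le F'-A\le\tfrac M2\|\Gamma_1(T)-z_1\|^2 .
\]
The new block minimum $A'$ is at most $F(\Gamma(T))$. So \eqref{eq:flow} gives $\sqrt{A'}\le\sqrt A-\sqrt{(\bar F-A)/\kappa}$. Dividing by $\sqrt{\bar F}$, we find that the new value of $e$ satisfies
\[
e'\ge e+\sqrt{e(2-e)/\kappa}\ge e+\sqrt{e/\kappa}.
\]

The quantity $h=\sqrt{\kappa e}$ starts above $1/3$ and obeys $(h')^2\ge h^2+h\ge(h+\frac13)^2$. Since $h\le\sqrt\kappa$, the second case occurs at most $3\sqrt\kappa-1$ times. At most two more updates finish the path. Every update strictly decreases $F$.
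\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
The minimizer is $x^*=(0,1,1)$, and the Hessian $\mathcal A$ has trace at most $5$. With $r=z-W-b$, we have $b-1=(z-1)-W-r$. Therefore
\[
\|x-x^*\|^2\le4\big(W^2+(z-1)^2+r^2\big)\le8F/\nu .
\]
So the least eigenvalue of $\mathcal A$ is at least $\nu/4$, and the condition number is at most $20/\nu$.

From now on use the inner product defined by $\mathcal A$. Put $p=(x-x^*)/\sqrt\nu$, so that $\|p\|^2=F(x)/F(1,0,1)\le1$ along the path. The initial value of $p$ is the unit vector $e=(1,-1,0)/\sqrt\nu$. Since $\mathcal A(1,-1,0)=(\nu,0,0)$, updates of $b$ and $z$ preserve $\langle p,e\rangle$.

The inner product of $e$ with the unit vector along the $W$-axis is $\sqrt{\nu/(1+\nu)}$. Let $e'$ be the normalized projection of $e$ onto the orthogonal complement of that axis. The angle between $e$ and $e'$ is $\varphi=\arctan\sqrt\nu\le\sqrt\nu$, and updates of $W$ preserve $\langle p,e'\rangle$.

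For $\|p\|\le1$, lift $p$ to the unit vector $(p,\sqrt{1-\|p\|^2})$. The triangle inequality for angles gives
\[
\big|\arccos\langle p,e\rangle-\arccos\langle p,e'\rangle\big|\le\varphi .
\]
Each update of $W$ therefore increases $\arccos\langle p,e\rangle$ by at most $2\varphi$. After $k\le\pi/(4\sqrt\nu)$ such updates,
\[
\|p\|\ge\langle p,e\rangle\ge\cos(2k\sqrt\nu)\ge0 ,
\]
which proves the bound. Fixing $z=1$ only restricts the paths, and it does not increase the condition number or change $F^*$.
\end{proof}

\end{document}
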